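\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\V}{\mathbb{V}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bR}{\overline{\mathcal{R}}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{On Normality of Conditional Graph Products of States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

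\begin{abstract}
We determine when a conditionally free product of finitely many states, or
more generally their conditional product over a finite graph, is normal. The
reference states are faithful and normal, and need not be traces. The
threshold is Shearer's threshold from the Lov\'asz local lemma, with weights
given by the sandwiched R\'enyi divergence of order two. For a connected graph
and finite non-zero divergences, we also follow the linear path from the
reference states across the threshold. The singular part appears continuously
if each state commutes with its reference state, and with a jump otherwise.
As an application we find the domain of means for a graph version of compactly
supported Cauchy-Stieltjes kernel families.
\end{abstract}

\maketitle

\section{Introduction}

Bryc, Fakhfakh and Hassairi \cite{BFH} observed that a Cauchy-Stieltjes Kernel
(CSK) family can sometimes be continued past its natural domain of means. At
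some point the kernel stops integrating to one, and an atom carries the missing
mass. In Section \ref{S:ex} we trace this atom to a basic difference between
classical and non-commutative products. A product of finitely many absolutely
continuous laws is absolutely continuous, but a conditionally free product of
finitely many normal states may fail to be normal.

This paper answers two questions about that failure. We allow arbitrary
faithful normal reference states, and products over finite graphs, which
interpolate between tensor products and free products. The first question is
when normality fails. Theorem \ref{T1} and Remark \ref{R:red} answer it
completely, including the critical case. The second is how the singular part
is born. Theorem \ref{T2} answers it along linear paths of states, for
connected graphs and finite non-zero divergences. The singular mass starts from
zero, like the atom in the examples of \cite{BFH}, exactly when each state
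commutes with its reference state.

For CSK families we keep the notation of \cite{BFH}. If $\nu$ is a
non-degenerate centered law with compact support, variance function $\V$ and
one-sided domain of means $(0,m_+)$, then the member of its family with mean
$m$ is
\begin{equation}\label{Qm}
Q_m(dx)=\frac{\V(m)}{\V(m)+m(m-x)}\,\nu(dx).
\end{equation}
The point $h(m)=m+\V(m)/m$ lies to the right of the support, and the Cauchy
transform satisfies
\begin{equation}\label{G}
G_\nu(h(m))=m/\V(m).
\end{equation}
The second extension in \cite{BFH} adds to \eqref{Qm} an atom at $h(m)$.

Throughout, $\Gamma$ denotes a finite simple graph and also its set of
vertices. \emph{Non-adjacent vertices commute}, so $\Gamma$ is the complement
of the graph used in \cite{At,CF}. A \emph{word} $w=v_1\dots v_n$ is a finite
sequence of vertices, taken up to interchanges of consecutive non-adjacent
letters. Its positions carry the partial order generated by $j\prec k$ when
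$j<k$ and $v_j$ is equal or adjacent to $v_k$. The letters in minimal and in
maximal positions are the \emph{first} and the \emph{last} letters of $w$.
A word is \emph{reduced} if any two occurrences of a letter are separated by a
neighbor of that letter. The set of reduced words, including the empty one, is
$W$.

For each $v\in\Gamma$ let $M_v$ be a von Neumann algebra with a faithful normal
state $\psi_v$ and an arbitrary state $\varphi_v$. Let $A$ be the universal
C$^*$-algebra generated by the $M_v$ with a common unit, where the algebras at
distinct non-adjacent vertices commute. A \emph{reduced product of type}
$w=v_1\dots v_n\in W$ is a product $a_1\cdots a_n$ with
$a_k\in\ker\psi_{v_k}$. These span a space $\cA_w$, and
$\cA=\sum_w\cA_w$ is a dense $*$-subalgebra of $A$. On non-empty reduced
products put
\begin{equation}\label{def}
\psi(a_1\cdots a_n)=0,\qquad
\varphi(a_1\cdots a_n)=\varphi_{v_1}(a_1)\cdots\varphi_{v_n}(a_n).
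\end{equation}
For the complete graph, $\psi$ is the free product and $\varphi$ is the
conditionally free product \cite{Bo,BLS}. In general $\psi$ is the graph
product \cite{Ml,CF}, and we call $\varphi$ the \emph{conditional graph
product}. We use the following facts from \cite[Theorem 3.1]{At} and \cite{CF}.

\begin{proposition}[\cite{At,CF}]
Formulas \eqref{def} define states on $A$. In the GNS representation
$(\pi,\cH,\Omega)$ of $\psi$ we have
$$\cH=\bigoplus_{w\in W}\cH_w,\qquad
\cH_{v_1\dots v_n}=\cH_{v_1}\otimes\dots\otimes\cH_{v_n},\qquad
\cH_v=L^2(M_v,\psi_v)\ominus\mathbb{C}1,$$
and $a_1\cdots a_n\Omega=a_1\Omega\otimes\dots\otimes a_n\Omega$ for reduced
products. The vector $\Omega$ is separating for $M=\pi(A)''$, and its modular
group restricts on each $M_v$ to the modular group of $\psi_v$.
\end{proposition}

In particular $a\mapsto a\Omega$ is injective on $\cA$. We say that $\varphi$
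is \emph{tempered} if $|\varphi(a)|\le\|\pi(a)\|$ on $A$, and \emph{normal} if
it comes from a normal state on $M$. Let $z\in A^{**}$ be the central
projection with $zA^{**}=M$. Then $\varphi(z\,\cdot)$ is the normal part of
$\varphi$, and
$$p=\varphi(1-z)$$
is the \emph{singular mass}. The GNS vector of $\varphi$ is denoted by $\Xi$.
Inner products are linear in the first variable.

For $U\subset\Gamma$, the independence polynomial and Shearer's region
\cite{Sh} are
$$Z_U(\beta)=\sum_{I}\prod_{v\in I}(-\beta_v),\qquad
\cR=\{\beta\in[0,1]^\Gamma:\ Z_U(\beta)>0\text{ for all }U\subset\Gamma\},$$
where $I$ runs over the sets of pairwise non-adjacent vertices of $U$. We write
$Z=Z_\Gamma$. For the complete graph, $\cR$ is given by $\sum\beta_v<1$. For
$t\in[0,\infty]^\Gamma$ let
$$\widehat t_v=\frac{t_v}{1+t_v}\in[0,1],\qquad t^w=t_{v_1}\cdots t_{v_n},\qquad
S(t)=\sum_{w\in W}t^w.$$
The generating series of all words is $1/Z$ by \cite{CaF}, and by
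\cite[Theorem 2.10]{SS} it converges at $\beta\in[0,1]^\Gamma$ exactly when
$\beta\in\cR$. Each word arises in a unique way from a reduced word by
replacing letters with their positive powers. This gives the following.

\begin{proposition}[\cite{CaF,SS}]\label{P:CF}
For $t\in[0,\infty)^\Gamma$ we have $S(t)<\infty$ if and only if
$\widehat t\in\cR$. In that case $S(t)=1/Z(\widehat t\,)$.
\end{proposition}

\begin{remark}\label{R1}
The following elementary facts will be used repeatedly.
\begin{itemize}
\item[(i)] Two first letters of a word are never adjacent, and the same holds
for last letters. For $w,w'\in W$, the word $ww'$ is reduced if and only if no
last letter of $w$ is a first letter of $w'$. Common prefixes and suffixes can
be cancelled. The prefixes whose only last letter is $v$ correspond one to one
to the occurrences of $v$: take all positions below or equal to that
occurrence.
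\item[(ii)] The set $\cR$ is relatively open. By Proposition \ref{P:CF}, both
$\cR$ and its closure $\bR$ are stable under decreasing the coordinates.
\item[(iii)] For $v\in U$, let $U_v$ be $U$ without $v$ and its neighbors. Then
\begin{equation}\label{rec}
Z_U=Z_{U\setminus\{v\}}-\beta_vZ_{U_v}.
\end{equation}
If $\Gamma$ is connected, $\beta\in\bR$ and all $\beta_v>0$, then
$Z_U(\beta)>0$ for every $U\ne\Gamma$. Indeed, all $Z_U(\beta)$ are
non-negative. If $U\neq\Gamma$ were minimal with $Z_U(\beta)=0$, then for
$v\notin U$ with a neighbor in $U$, formula \eqref{rec} would give
$Z_{U\cup\{v\}}(\beta)<0$.
\end{itemize}
\end{remark}

\section{Conditional graph products}

\subsection{Example: products of semicircle CSK families}\label{S:ex}
We begin with an identity which explains where the Cauchy-Stieltjes kernel
comes from. It is a form of the M\"obius inversion in \cite{CaF}. A version for
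two-state free Brownian motion appears in \cite{An}.

\begin{lemma}\label{L:ker}
Suppose $y_v\in M_v$ satisfy $\varphi_v(a(1-y_v))=\psi_v(a)$ for $a\in M_v$.
Then $\varphi(aZ(y))=\psi(a)$ for all $a\in A$.
\end{lemma}

\begin{proof}
We have $\varphi_v(y_v)=0$, and $\varphi_v(ay_v)=\varphi_v(a)$ for
$a\in\cA_v$. By linearity, the second formula in \eqref{def} stays true when
the factors in maximal positions are not centered. Let $a$ be a reduced product
of type $w$, and let $I$ be a set of pairwise non-adjacent vertices. Then
$\varphi(a\prod_{v\in I}y_v)$ equals $\varphi(a)$ if $I$ consists of last
letters of $w$, and is zero otherwise. The alternating sum over $I$ vanishes
unless $w$ is empty.
\end{proof}

Let $\Gamma$ be the complete graph on $n$ vertices. Let $x_v$ be semicircular
of variance $1/n$ under $\psi_v$, and let $\varphi_v$ be the member of its CSK
family with mean $m/n$, where $0<m<\sqrt n$. Then $y_v=m(x_v-m/n)$, and
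$Z(y)=1+m(m-X)$, where $X=\sum x_v$ is standard semicircular under $\psi$. By
Lemma \ref{L:ker}, the law of $X$ under $\varphi$ must be
\begin{equation}\label{MP}
\frac{\sqrt{4-x^2}}{2\pi(1+m(m-x))}1_{|x|<2}\,dx+(1-1/m^2)^+\delta_{m+1/m}.
\end{equation}
This is the extended family of \cite[Example 3.1]{BFH}. For $m>1$ the atom
shows that $\varphi$ is not normal, although each $\varphi_v$ has a bounded
density. The relation of \eqref{MP} to conditional freeness and to outliers of
random matrices is discussed in \cite{CDG}.

In general there is no single variable whose law decides the question.

\subsection{General approach}
Let $\Delta$ and $J$ be the modular operator and the modular conjugation of
$\Omega$, so that $\Delta^{1/2}a\Omega=Ja^*\Omega$. Put
$$L=\log\Delta,\qquad N=\max(1,\Delta^{1/2})=\Delta^{1/4}e^{|L|/4}.$$
On $\cH_w$, the operator $L$ is the sum of commuting copies of $L$ acting on
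the tensor factors. Define
\begin{equation}\label{chi}
\chi_v=\sup\{|\varphi_v(a)|^2:\ a\in\cA_v,\ \|\Delta^{1/4}a\Omega\|\le1\},
\qquad \beta_v=\widehat\chi_v=\frac{\chi_v}{1+\chi_v}.
\end{equation}
Thus $\chi_v\in[0,\infty]$ vanishes only when $\varphi_v=\psi_v$. If
$\varphi_v$ and $\psi_v$ have density matrices $\rho$ and $\sigma$, then
$$1+\chi_v=\operatorname{tr}(\rho\,\sigma^{-1/2}\rho\,\sigma^{-1/2}),$$
so $\log(1+\chi_v)$ is the sandwiched R\'enyi divergence of order two
\cite{MDS,WWY}.

\begin{lemma}\label{L:N}
\begin{enumerate}
\item[(i)] For $\eta\in\cH$, the functional $a\mapsto\la Na\Omega,\eta\ra$ is
normal on $M$.
\item[(ii)] If $\eta\in\cH_v$ and $\varphi_v(a)=\la Na\Omega,\eta\ra$ on
$\cA_v$, then the spectral measure of $L$ in $\eta$ is symmetric.
\end{enumerate}
\end{lemma}

\begin{proof}
The functional in (i) is
$\la a\Omega,1_{\{L\le0\}}\eta\ra+\la aJ1_{\{L>0\}}\eta,\Omega\ra$.
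For (ii), recall that $JLJ=-L$, so $Na^*\Omega=JNa\Omega$. Since $\cA_v\Omega$
is a core for $\Delta^{1/2}$ on $\cH_v$, the space $N\cA_v\Omega$ is dense in
$\cH_v$. As $\varphi_v$ is hermitian, it follows that $J\eta=\eta$.
\end{proof}

Suppose that all $\chi_v$ are finite. Then there are $\xi_v\in\cH_v$ with
$\|\xi_v\|^2=\chi_v$ and $\varphi_v(a)=\la\Delta^{1/4}a\Omega,\xi_v\ra$ on
$\cA_v$. By Lemma \ref{L:N} with $\eta=e^{-|L|/4}\xi_v$, the state $\varphi_v$
is normal, and the spectral measure $\mu_v$ of $L$ in $\xi_v$ is symmetric. Put
$\xi_w=\xi_{v_1}\otimes\dots\otimes\xi_{v_n}$. Any formal sum
$\zeta=\sum_w\zeta_w$ with $\zeta_w\in\cH_w$ defines a functional on $\cA$,
$$[\zeta](a)=\sum_w\la\Delta^{1/4}a\Omega,\zeta_w\ra,$$
and $\varphi=[\xi]$ for $\xi=\sum_w\xi_w$. By Lemma \ref{L:N},
\begin{equation}\label{crit}
[\zeta]\text{ is normal whenever }\sum_w\|e^{-|L|/4}\zeta_w\|^2<\infty.
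\end{equation}
Since $\sum\|\xi_w\|^2=S(\chi)$, the state $\varphi$ is normal when
$\beta\in\cR$.

We say that $\varphi_v$ \emph{commutes} with $\psi_v$ if it is invariant under
the modular group of $\psi_v$. For matrices this means $\rho\sigma=\sigma\rho$.
When $\chi_v<\infty$, it means that $\mu_v$ is concentrated at $0$. We say that
$\varphi_v$ is a \emph{conditioning} of $\psi_v$ if
$\varphi_v=\psi_v(q_v\,\cdot)/\psi_v(q_v)$ for a projection $q_v$ fixed by the
modular group. Then $\beta_v=\psi_v(1-q_v)$ is the probability of the excluded
event, as in the local lemma.

\begin{theorem}\label{T1}
Suppose that the finite graph $\Gamma$ is connected and has at least two
vertices, and that $\varphi_v\ne\psi_v$ for all $v$. Let $\beta$ be given by
\eqref{chi}.
\begin{enumerate}
\item[(i)] The state $\varphi$ is tempered if and only if $\beta\in\bR$.
\item[(ii)] The state $\varphi$ is normal if and only if $\beta\in\bR$, with
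one exception: if $\beta\in\bR\setminus\cR$ and every $\varphi_v$ is a
conditioning of $\psi_v$, then $p=1$.
\end{enumerate}
\end{theorem}

The two parts describe two extensions of $\varphi$ from $\cA$, first to the
reduced C$^*$-algebra and then to the von Neumann algebra. They are proved in
Sections \ref{S:first} and \ref{S:second}.

\begin{remark}\label{R:red}
The general finite graph reduces to Theorem \ref{T1}. Let
$U=\{v:\varphi_v\ne\psi_v\}$. The $\psi$-preserving normal conditional
expectation onto the algebra generated by $M_v$, $v\in U$, annihilates the
reduced products with a letter outside $U$, so it preserves $\varphi$ on $\cA$.
That algebra is the tensor product over the connected components of $U$, and
$\varphi$ is a product state. Hence $\varphi$ is tempered, or normal, if and
only if it is so on each component. On a component $\{v\}$ it is just
$\varphi_v$.
\end{remark}

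\begin{remark}
The earlier results that we know of concern traces or projections. For the
functions $r^{|g|}$ on free groups, part (i) is due to Haagerup \cite{Ha}, and
the corresponding representations were analyzed by Szwarc \cite{Sz}. Thresholds
for conditionally free Gaussian variables were found by Ricard \cite{Ri} and
Anshelevich \cite{An}. For traces, part (i) is what the Haagerup inequalities
of \cite{CKL} lead one to expect. The exceptional case in (ii) is essentially
contained in the work of Raum and Skalski \cite{RS} on Hecke algebras and of
Charlesworth and Jekel \cite{CJ} on atoms of graph products. The main new
points here are the threshold for non-tracial states, normality on the rest of
the critical surface, and the jump in Theorem \ref{T2}.
\end{remark}

\subsection{Applications}
Here $\Gamma$ is connected and has at least two vertices.

\subsubsection{Kernel families over a graph}
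Let $\nu_v$ be non-degenerate centered laws with compact support and variance
functions $\V_v$. Let $M_v=L^\infty(\nu_v)$, with $\psi_v=\nu_v$ and coordinate
function $x_v$. For $m_v$ in the one-sided domain of means of $\nu_v$, put
$$H=Z(y),\qquad y_v=\frac{m_v(x_v-m_v)}{\V_v(m_v)}.$$
For the complete graph $H$ is affine in the $x_v$, so $H^{-1}$ is a
Cauchy-Stieltjes kernel.

\begin{corollary}
The operator $H\in M$ is positive and injective, and $\psi(H^{-1})\le1$.
Equality holds if and only if
$$\left(\frac{m_v^2}{\V_v(m_v)-m_v\V_v'(m_v)}\right)_{v\in\Gamma}\in\bR.$$
In that case $x_v$ has the law $Q_{m_v}$ in the state $\psi(H^{-1}\,\cdot)$.
\end{corollary}

\begin{proof}
Take $\varphi_v=Q_{m_v}$, which is not a conditioning. Differentiating
\eqref{G}, we get
$$1+\chi_v=\int\Big(\frac{dQ_{m_v}}{d\nu_v}\Big)^2d\nu_v
=(1/G_{\nu_v})'(h_v(m_v))=1-\frac1{h_v'(m_v)},$$
so the displayed vector is $\beta$. Here $\psi$ is a trace, so
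$\varphi(z\,\cdot)=\psi(D\,\cdot)$ for a positive $D\in L^1(M)$. Lemma
\ref{L:ker} extends to $A^{**}$ and gives $\varphi(zaH)=\psi(a)$, that is,
$HD=1$. Thus $H^{-1}=D$ and $\psi(H^{-1})=1-p$. Now apply Theorem \ref{T1}.
\end{proof}

\begin{example}
For standard semicircle laws we have $\beta_v=m_v^2$. On the path with $n$
vertices and with a common mean $m\in(0,1)$, the kernel integrates to one
exactly when $2m\cos\frac{\pi}{n+2}\le1$.
\end{example}

\subsubsection{A local lemma for states}
Suppose all degrees in $\Gamma$ are at most $k\ge2$. By Shearer's bound
\cite{Sh}, the state $\varphi$ is normal if $\beta_v<(k-1)^{k-1}/k^k$ for all
$v$, whatever the size of the graph. Shearer also showed that this constant is
optimal for membership in $\cR$. So by Theorem \ref{T1} no larger constant
guarantees even that $\varphi$ is tempered.

\subsubsection{Right-angled Artin groups}
Consider the group with generators $v\in\Gamma$ in which non-adjacent
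generators commute, and let $\omega$ be its exponential growth rate. For
$0<r<1$, the function $r^{|g|}$ is the conditional product of Poisson kernels,
and $S(\chi)=\sum_gr^{2|g|}$. So $r^{|g|}$ is a coefficient of the regular
representation if and only if $r\le\omega^{-1/2}$. At the endpoint it is such a
coefficient without being square summable.

\section{The first extension}\label{S:first}

From now on the assumptions of Theorem \ref{T1} are in force. This section
proves part (i).

For $0\le r\le1$ let $\varphi^r$ be the conditional product of the states
\begin{equation}\label{path}
\varphi_v^r=(1-r)\psi_v+r\varphi_v.
\end{equation}
On $\cA_w$ we have $\varphi^r=r^{|w|}\varphi$. If $\beta\in\bR$, then all
$\chi_v$ are finite by Remark \ref{R1}(iii), and $S(r^2\chi)<\infty$ for $r<1$.
So $\varphi^r$ is normal for $r<1$, and letting $r\to1$ shows that $\varphi$ is
tempered.

For the converse, fix adjacent vertices $u$ and $o$. A \emph{bridge} is a
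reduced word whose only first letter is $u$ and whose only last letter is $o$.
A product of bridges is a bridge. For $d\in\mathbb{Z}_{\ge0}^\Gamma$, let $B_d$
be the set of bridges in which each $v$ occurs $d_v$ times. Put
$|d|=\sum d_v$ and $\cB_d=\sum_{w\in B_d}\cA_w$.

\begin{lemma}\label{L:count}
Every vertex occurs in some bridge. If $t\in(0,\infty)^\Gamma$ and
$\widehat t\notin\bR$, then for every $C>0$ there is $d$ with
$\sum_{w\in B_d}t^w>Ce^{C\sqrt{|d|}}$.
\end{lemma}

\begin{proof}
For each $v$ fix a walk $\gamma_v$ from $v$ to $o$ and a walk $\gamma'_v$ from
$u$ to $v$, both visiting all vertices. A walk is a reduced word whose
positions form a chain. Given $w\in W$, choose $v$ which is not a last letter
of $w$, and then $v'$ which is not a first letter of $w\gamma_v$. The word
$\gamma'_{v'}w\gamma_v$ is reduced. It is a bridge, because each letter occurs
in both walks. This map from $W$ to bridges is at most $|\Gamma|^2$ to one, and
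it changes $t^w$ by one of finitely many positive factors.

Suppose the inequality fails for all $d$. There are polynomially many $d$ with
given $|d|$, so for each $r<1$ the sum of $(rt)^w$ over all bridges converges.
Then $S(rt)<\infty$ for all $r<1$, and $\widehat t\in\bR$.
\end{proof}

The next lemma is a variant of the formula of Haagerup and Larsen \cite{HL} for
the spectral radius of a product of centered free variables. Let $\Pi$ be the
projection onto the sum of those $\cH_w$ for which $o$ is not a first letter
of $w$.

\begin{lemma}\label{L:rad}
For $x\in\cB_d$, the space $\Pi\cH$ is invariant under $x$, and
\begin{equation}\label{iso}
\|xg\|=\|x\Omega\|\,\|g\|,\qquad g\in\Pi\cH.
\end{equation}
The spectral radius of $\pi(x)$ is at most
$\max(\|x\Omega\|,\|x^*\Omega\|)\le\|Nx\Omega\|$.
\end{lemma}

\begin{proof}
If $w\in B_d$ and $o$ is not a first letter of $w'\in W$, then $ww'$ is
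reduced. It has $u$ as a first letter, and therefore not $o$. By Remark
\ref{R1}(i), the words $w$ and $w'$ are determined by $ww'$ and $d_o$. This
proves the invariance and \eqref{iso}. The words that occur in $(1-\Pi)\cH$ do
not have $u$ as a first letter, so the same argument gives
$\|\pi(x^*)(1-\Pi)\|\le\|x^*\Omega\|$. Hence $\pi(x)$ is a triangular
$2\times2$ operator matrix whose diagonal entries have norms at most
$\|x\Omega\|$ and $\|x^*\Omega\|$.
\end{proof}

We now pass from $N$ to $\Delta^{1/4}$ by cutting down the modular spectrum of
long words. Pinching of tensor powers leads to the sandwiched divergence in a
similar way in hypothesis testing \cite{MO}.

\begin{proposition}\label{P:test}
If $\beta\notin\bR$, then $|\varphi(x)|>\|Nx\Omega\|$ for some $d$ and some
$x\in\cB_d$.
\end{proposition}

\begin{proof}
Suppose on the contrary that
\begin{equation}\label{bd}
|\varphi(x)|\le\|Nx\Omega\|\qquad\text{for all $d$ and all }x\in\cB_d.
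\end{equation}
On $\cH_w$ with $|w|=n$, the operators $N$ and $N^{\otimes n}$ commute and
$N\le N^{\otimes n}$. Take a bridge containing $v$, and in a reduced product of
that type fix all factors but one from $\cA_v$, so that $\varphi$ does not
vanish on them. Then \eqref{bd} gives $|\varphi_v(a)|\le C\|Na\Omega\|$ on
$\cA_v$. So $\varphi_v(a)=\la Na\Omega,\eta_v\ra$ for some $\eta_v\in\cH_v$.

For $K>0$ put $\zeta_v=e^{|L|/4}1_{\{|L|\le K\}}\eta_v$ and
$t_v=\|\zeta_v\|^2$. As $K\to\infty$, the number $t_v$ increases to a limit
which is at least $\chi_v$. Indeed, if the limit is finite then
$\varphi_v(a)=\la\Delta^{1/4}a\Omega,e^{|L|/4}\eta_v\ra$. So we can fix $K$
such that all $t_v>0$ and $\widehat t\notin\bR$.

Let $n=|d|$, and let $\eta_w$, $\zeta_w$ be the tensor products along $w$. The
operator $N^{\otimes n}\ge1$ maps $\cA_w\Omega$ onto a dense subspace of
$\cH_w$, so $\cA_w\Omega$ is a core for it. Therefore \eqref{bd} extends to
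$$\Big|\sum_{w\in B_d}\la N^{\otimes n}g,\eta_w\ra\Big|\le\|Ng\|$$
for all $g\in\bigoplus_{w\in B_d}\cH_w$ in the domain of $N^{\otimes n}$. Take
$$g=\Delta^{-1/4}\zeta,\qquad
\zeta=\sum_{w\in B_d}1_{\{|L|\le2K\sqrt n\}}\zeta_w.$$
The left-hand side is $\|\zeta\|^2$, and the right-hand side is at most
$e^{K\sqrt n/2}\|\zeta\|$. Thus $\|\zeta\|^2\le e^{K\sqrt n}$.

In the normalized vector $\zeta_w$, the operator $L$ is a sum of $n$
independent variables bounded by $K$, which are symmetric by Lemma \ref{L:N}.
Chebyshev's inequality gives $\|\zeta\|^2\ge\frac34\sum_{w\in B_d}t^w$. As $d$
is arbitrary, this contradicts Lemma \ref{L:count}.
\end{proof}

For $x$ as in Proposition \ref{P:test} we have $\varphi(x^k)=\varphi(x)^k$ by
\eqref{def}. By Lemma \ref{L:rad}, $|\varphi(x^k)|>\|\pi(x^k)\|$ for large $k$,
so $\varphi$ is not tempered. Theorem \ref{T1}(i) follows.

\section{The second extension}\label{S:second}

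This section proves Theorem \ref{T1}(ii). Normal states are tempered, and the
case $\beta\in\cR$ is covered by \eqref{crit}. So only
$\beta\in\bR\setminus\cR$ remains. By Remark \ref{R1}(iii), in this case
\begin{equation}\label{critical}
Z(\beta)=0,\qquad Z_U(\beta)>0\quad\text{for }U\ne\Gamma,
\end{equation}
and all $\chi_v$ are finite.

Fix a vertex $o$, to be chosen below. Following the terminology of \cite{Vi},
a \emph{pyramid} is a non-empty reduced word whose only last letter is $o$. Let
$\cP$ be the set of pyramids of length at least two which contain $o$ exactly
once. Cut a reduced word after each of its pyramid prefixes. This writes it
uniquely as
\begin{equation}\label{fact}
w=w_0P_1\cdots P_nw_1,\qquad n\ge0,\quad P_j\in\cP,
\end{equation}
where $w_0$ is either empty or equal to $o$, and $w_1\in W$ does not contain
$o$. Conversely, every such product is reduced, because $o$ is not a first
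letter of $P_j$ or of $w_1$. Hence, for $t\le\chi$,
$$S(t)=\frac{1+t_o}{Z_{\Gamma\setminus\{o\}}(\widehat t\,)}
\sum_{n\ge0}\Big(\sum_{P\in\cP}t^P\Big)^n.$$
Since $S(r\chi)$ is finite for $r<1$ and infinite for $r=1$, we obtain
\begin{equation}\label{one}
\sum_{P\in\cP}\chi^P=1.
\end{equation}

\subsection{The non-commuting case}
Suppose that $\varphi_o$ does not commute with $\psi_o$. By \eqref{one}, the
values of $L$ on the blocks $P_j$ are the steps of a random walk. We will split
each word at the minimum of this walk, as in the Wiener-Hopf factorization, and
use the following lemma.

\begin{lemma}\label{L:prod}
Let $\zeta'$ be a formal sum supported on pyramids and the empty word. Let
$\zeta''$ be supported on the words that do not have $o$ as a first letter. If
$\Delta^{1/4}\zeta'$ and $\Delta^{-1/4}\zeta''$ belong to $\cH$, then the
concatenation $\zeta'\zeta''=\sum_{w',w''}\zeta'_{w'}\otimes\zeta''_{w''}$
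defines a normal functional, namely
$$[\zeta'\zeta''](a)=\la aJ\Delta^{-1/4}\zeta'',\Delta^{1/4}\zeta'\ra.$$
\end{lemma}

\begin{proof}
All the words $w'w''$ are reduced. It is enough to show the following for
$g'\in\cH_{w'}$, $g''\in\cH_{w''}$ and a reduced product $a$. The number
$\la aJg'',g'\ra$ vanishes unless $a=a'a''$ with $a'$, $a''$ of types $w'$,
$w''$, and then it equals
$\la a'\Omega,g'\ra\la\Delta^{1/2}a''\Omega,g''\ra$.

By density we may take $g'=b\Omega$ and $g''=\Delta^{-1/2}c\Omega$, where $b$
and $c$ are reduced products and the factors of $c$ are entire for the modular
group. Then $Jg''=\Delta c^*\Omega$, so
$$\la aJg'',g'\ra=\la\Delta c^*\Omega,a^*b\Omega\ra
=\la b^*a\Omega,c\Omega\ra=\la a\Omega,bc\Omega\ra.$$
The claim follows because $bc$ is a reduced product of type $w'w''$.
\end{proof}

Let $\cF_0$, $\cF$, $\cF_1$ be the direct sums of the spaces $\cH_w$ over the
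possible values of $w_0$, $P_j$, $w_1$ in \eqref{fact}. Let $f_0$, $f$, $f_1$
be the corresponding sums of the vectors $\xi_w$. They have finite norms by
\eqref{critical} and \eqref{one}, and $\|f\|=1$. We have
$$\cH=\bigoplus_{n\ge0}\cF_0\otimes\cF^{\otimes n}\otimes\cF_1,\qquad
\xi=\sum_{n\ge0}f_0\otimes f^{\otimes n}\otimes f_1.$$
On the $n$-th summand $L=X_0+Y_1+\dots+Y_n+X_1$, with each term acting on one
factor. In the normalized product vector these terms are independent symmetric
random variables, and the $Y_j$ have a common law. Since $f$ has $\xi_o$ as its
last tensor factor, that law has $\mu_o/\chi_o$ as a convolution factor. In
particular it is non-degenerate. Put $T_0=0$, $T_j=Y_1+\dots+Y_j$, and
\begin{align*}
U_-(\cdot)&=\sum_{k\ge0}\PP(T_k\in\cdot\,,\ T_k<T_j\text{ for }j<k),\\
U_+(\cdot)&=\sum_{l\ge0}\PP(T_l\in\cdot\,,\ T_j\ge0\text{ for }j\le l).
\end{align*}
By the duality lemma \cite[Section XII.2]{Fe}, these are the renewal measures
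of the strict descending and of the weak ascending ladder heights. Neither
ladder height is identically zero, so both measures are locally finite. The
renewal measure of an interval is at most that of the initial closed interval
of the same length. Hence $U_\pm([y,y+1])\le C$ for all $y$, and the function
$R(x)=U_-([-x,0])$ is subadditive on $[0,\infty)$.

\begin{lemma}\label{L:walk}
We have $\E R(|X_0|)<\infty$, and for $x\ge0$ and $y\in\mathbb{R}$,
$$\sum_{n\ge0}\PP\Big(\min_{j\le n}T_j\ge-x,\ T_n\in[y,y+1]\Big)\le CR(x).$$
\end{lemma}

\begin{proof}
Splitting the walk at the first time of its minimum, we see that the sum equals
$\int_{[-x,0]}U_+([y-t,y-t+1])\,U_-(dt)$. This gives the inequality. Next, by
time reversal,
$$\E[R(Y_1);Y_1\ge0]=\int\PP(Y_1+t\ge0)\,U_-(dt)
=\sum_{k\ge0}\PP(T_1<0,\dots,T_k<0,\ T_{k+1}\ge0)\le1.$$
By symmetry $\E R(|Y_1|)\le2$. Since $\mu_o/\chi_o$ is a convolution factor of
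the law of $Y_1$, the integral $\int R(|t+y|)\,\mu_o(dt)$ is finite for some
$y$. By subadditivity it is finite for $y=0$. Finally, $X_0$ has the law
$(\delta_0+\mu_o)/(1+\chi_o)$.
\end{proof}

Using joint spectral projections, define
\begin{align*}
\zeta'&=\sum_{k\ge0}1\{T_k<T_j\text{ for }j<k,\ X_0+T_k\le0\}\;
f_0\otimes f^{\otimes k},\\
\zeta''&=\sum_{l\ge0}1\{T_j\ge0\text{ for }j\le l,\ T_l+X_1\ge0\}\;
f^{\otimes l}\otimes f_1.
\end{align*}
Then
\begin{align*}
\|\Delta^{1/4}\zeta'\|^2&\le\|f_0\|^2\,\E\int e^{-|X_0+t|/2}\,U_-(dt)<\infty,\\
\|\Delta^{-1/4}\zeta''\|^2&\le\|f_1\|^2\,\E\int e^{-|t+X_1|/2}\,U_+(dt)<\infty,
\end{align*}
so $[\zeta'\zeta'']$ is normal by Lemma \ref{L:prod}.

In the $n$-th summand of $\zeta'\zeta''$, the cut $k$ is necessarily the first
time at which $T_0,\dots,T_n$ is minimal. The two other conditions say that
$X_0+T_k\le\min(0,L)$. Therefore
$$\zeta:=\xi-\zeta'\zeta''=\sum_{n\ge0}
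1\Big\{X_0+\min_{j\le n}T_j>\min(0,L)\Big\}\;
f_0\otimes f^{\otimes n}\otimes f_1.$$
On this event, if $i\le|L|<i+1$, then $\min_jT_j\ge-|X_0|-i-1$, and $T_n$ lies
in one of two unit intervals determined by $X_0$, $X_1$ and $i$. By Lemma
\ref{L:walk} and subadditivity,
$$\sum_w\|e^{-|L|/4}\zeta_w\|^2\le2C\|f_0\|^2\|f_1\|^2
\sum_{i\ge0}e^{-i/2}\,\E R(|X_0|+i+1)<\infty.$$
So $[\zeta]$ is normal by \eqref{crit}, and hence so is
$\varphi=[\zeta'\zeta'']+[\zeta]$.

\subsection{The commuting case}
If every $\varphi_v$ commutes with $\psi_v$, the walk does not move and a
different argument is needed. We perturb one of the states. The next two
statements do not use \eqref{critical}.

\begin{lemma}\label{L:orth}
Let $w=v_1\dots v_n$ be a pyramid and $b=b_1\cdots b_{n-1}c$, where
$b_k\in\cA_{v_k}$, $c\in M_o$ and $\varphi_o(c)=0$. Let $a$ be a reduced
product. Then $\varphi(b^*a)=0$ unless $w$ is a prefix of the type of $a$. If
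it is, and $a=a_1\cdots a_na'$ accordingly, then
$$\varphi(b^*a)=\varphi_o(c^*a_n)\,\varphi(a')\prod_{k<n}\psi(b_k^*a_k).$$
\end{lemma}

\begin{proof}
If $o$ is not a first letter of the type of $a'$, then
$\varphi(ya')=\varphi_o(y)\varphi(a')$ for all $y\in M_o$. This settles $n=1$.

For $n>1$ write $w=v_1\widetilde w$, where $\widetilde w$ is again a pyramid.
Since $w$ is reduced and its first position is not maximal, $\widetilde w$
contains a neighbor of $v_1$ before any occurrence of $v_1$. So no word with
prefix $\widetilde w$ has $v_1$ as a first letter. Now $b_1^*a$ is a reduced
product with first letter $v_1$, plus the term $\psi(b_1^*a_1)\widetilde a$
when $a=a_1\widetilde a$ begins with the letter $v_1$. By induction only the
latter term contributes, and it gives the stated value.
\end{proof}

Suppose that all $\chi_v$ are finite and each $\varphi_v$ commutes with
$\psi_v$. By the Radon-Nikodym theorem of \cite{PT},
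$\varphi_v=\psi_v(D_v\,\cdot)$, where $D_v\ge0$ is affiliated with the fixed
point algebra of the modular group. Then $\psi_v(D_v^2)=1+\chi_v$, the vector
$\xi_v=(D_v-1)\Omega$ is fixed by $\Delta$, and
$\varphi_v(a)=\la a\Omega,\xi_v\ra$ on $\cA_v$.

\begin{proposition}\label{P:pert}
Under these assumptions, let $c$ be a bounded real function of $D_o$ with
$\varphi_o(c)=0$. Let $\chi'$ be obtained from $\chi$ by replacing $\chi_o$
with $\psi_o(D_o^2(1+c)^2)-1$, and let $\beta'=\widehat{\chi'}$. If
$\beta'\in\cR$, then $p\le\varphi_o(c^2)/Z(\beta')$.
\end{proposition}

\begin{proof}
Write pyramids as $w=w^-o$. By Lemma \ref{L:orth}, the maps
$b\Omega\mapsto bc\,\Xi$, where $b\in\cA_{w^-}$, multiply squared norms by
$\varphi_o(c^2)$ and have mutually orthogonal ranges. To see this, write
$c=(c-\psi_o(c))+\psi_o(c)$ in the shorter of two such vectors. The maps extend
to $\cH_{w^-}$ by continuity.

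Let $\xi'_o=(D_o(1+c)-1)\Omega$, and $\xi'_v=\xi_v$ for $v\ne o$. Then
$\xi'=\sum_w\xi'_w$ belongs to $\cH$, so $\varphi'(a)=\la a\Omega,\xi'\ra$ is a
normal functional. Let $\eta$ be the sum, over all pyramids, of the images of
the vectors $\xi'_{w^-}$. Then
$\|\eta\|^2\le\varphi_o(c^2)S(\chi')=\varphi_o(c^2)/Z(\beta')$.

For a reduced product $a$, Lemma \ref{L:orth} expresses $\la a\Xi,\eta\ra$ as a
sum over the occurrences of $o$ in $a$. In the $j$-th term, the first $j-1$
factors from $M_o$ are evaluated by $\varphi'$, the $j$-th one by
$\varphi'-\varphi$, and all other factors by $\varphi$. The sum telescopes to
$\varphi'(a)-\varphi(a)$. Thus $a\mapsto\la a\Xi,\Xi+\eta\ra$ is normal. Since
$\Xi$ is cyclic, $(1-z)(\Xi+\eta)=0$, and so
$p=\|(1-z)\Xi\|^2\le\|\eta\|^2$.
\end{proof}

\subsubsection*{Conclusion of proof of Theorem \ref{T1}}
Assume \eqref{critical}, and that each $\varphi_v$ commutes with $\psi_v$.
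Suppose first that some $\varphi_o$ is not a conditioning. Then $D_o^2$ is not
proportional to $D_o$, so there is a bounded real function $c_0$ of $D_o$ with
\begin{equation}\label{c0}
\psi_o(D_oc_0)=0,\qquad\psi_o(D_o^2c_0)>0.
\end{equation}
Take $c=-sc_0$ in Proposition \ref{P:pert}. The derivative of $\beta'_o$ at
$s=0$ is negative. By \eqref{rec} and \eqref{critical}, for some $\delta>0$ and
all small $s>0$ we have $\beta'\in\cR$ and $Z(\beta')\ge\delta s$. So $p=O(s)$,
which means that $p=0$.

Suppose now that each $\varphi_v$ is the conditioning on a projection $q_v$.
The normal part of $\varphi$ is supported by $q=\bigwedge_vq_v\in M$. Since
$q(D_v-1)=\chi_vq$, we have $\la\xi_w,q\Omega\ra=\chi^w\psi(q)$. Bessel's
inequality gives $\psi(q)^2S(\chi)\le\psi(q)$. As $S(\chi)=\infty$, we get
$q=0$ and $p=1$. \qed

\section{The singular mass near the threshold}

In \eqref{MP} the weight $1-1/m^2$ of the atom starts from zero at the
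threshold. To see whether this is typical, we consider the states $\varphi^r$
from \eqref{path} and their singular masses $p(r)$. We look at an example
first.

\begin{example}\label{Ex:qubit}
Let $\Gamma$ be the complete graph on $n$ vertices, and let each $M_v$ be the
algebra of $2\times2$ matrices. Let $\psi_v$ have the density matrix
$\operatorname{diag}(\lambda,1-\lambda)$, where $0<\lambda<1$, and let
$\varphi_v$ be the vector state of $(\sqrt\lambda,\sqrt{1-\lambda})$. Then
$\chi_v=2\sqrt{\lambda(1-\lambda)}$. By Theorem \ref{T1}, for $r<1$ the state
$\varphi^r$ is normal if and only if
$$2(n-1)r^2\sqrt{\lambda(1-\lambda)}\le1.$$
On the other hand, $\varphi^r$ is bounded for the norm $\|a\Omega\|$ only when
$(n-1)r^2<1$. The two thresholds agree only for $\lambda=1/2$.
\end{example}

The next theorem shows that a gap between these two thresholds produces a jump.

\begin{theorem}\label{T2}
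Suppose that the finite graph $\Gamma$ is connected and has at least two
vertices, that $0<\chi_v<\infty$ for all $v$, and that $\beta\notin\bR$. Let
$r_c=\sup\{r:S(r^2\chi)<\infty\}$. Then $0<r_c<1$, and $p(r)=0$ if and only if
$r\le r_c$. Moreover:
\begin{enumerate}
\item[(i)] if every $\varphi_v$ commutes with $\psi_v$, then $p(r)=O(r-r_c)$ as
$r\downarrow r_c$;
\item[(ii)] otherwise, $\inf_{r_c<r\le1}p(r)>0$.
\end{enumerate}
\end{theorem}

Thus in Example \ref{Ex:qubit}, once $n$ is large enough for the threshold to
be crossed, the singular mass jumps for every $\lambda\ne1/2$.

\subsection{Proof of Theorem \ref{T2}}
The parameters of $\varphi^r$ are $r^2\chi$ and $\beta(r)=\widehat{r^2\chi}$.
By Remark \ref{R1}, we have $0<r_c<1$, the point $\beta(r_c)$ satisfies
\eqref{critical}, and $\beta(r)\notin\bR$ for $r>r_c$. The states
$\varphi_v^{r_c}$ are faithful and differ from $\psi_v$, so they are not
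conditionings. The first claim now follows from Theorem \ref{T1}.

To prove (i), fix a vertex $o$ and choose $c_0$ as in \eqref{c0} for the state
$\varphi_o^{r_c}$. Apply Proposition \ref{P:pert} to $\varphi^r$ with
$c=-s(c_0-\varphi_o^r(c_0))$. Then $Z(\beta')$ is a smooth function of $(r,s)$
which vanishes at $(r_c,0)$ and has a positive $s$-derivative there. The other
$Z_U(\beta')$ are positive near this point. Take $s=K(r-r_c)$ with $K$ large.
For $r>r_c$ close to $r_c$ we get $\beta'\in\cR$ and $Z(\beta')\ge r-r_c$.
Hence $p(r)=O(s^2/(r-r_c))=O(r-r_c)$.

For (ii) we return to the bridges of Section \ref{S:first}. The following lemma
holds for every conditional product, and in particular for each $\varphi^r$.

\begin{lemma}\label{L:glue}
If $x\in\cB_d$, $y\in\cB_{d'}$ and $\varphi(y)=1$, then
$\|x(y-1)\Xi\|=\|x\Omega\|\,\|(y-1)\Xi\|$.
\end{lemma}

\begin{proof}
Let $b=x^*x-\psi(x^*x)$. By \eqref{iso} we have $\Pi b\Omega=0$. So $b$ has
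components only in those $\cA_w$ for which $o$ is a first letter of $w$. Since
$b=b^*$, the letter $o$ is also a last letter of these words. Hence $by$,
$y^*b$ and $y^*by$ expand into reduced products without any cancellation, and
$\varphi$ takes the value $\varphi(b)$ on all three. It follows that
$\varphi((y-1)^*b(y-1))=0$.
\end{proof}

If $\varphi(x)=1$ and $\|x\Omega\|<1$, we may apply the lemma to the pairs
$x^k,x$. Since $\|x^k\Omega\|=\|x\Omega\|^k$ and $\|(x-1)\Xi\|\le\|x\|$,
summation gives
\begin{equation}\label{pow}
\sup_k\|x^k\Xi\|\le1+\frac{\|x\|}{1-\|x\Omega\|},
\end{equation}
where $\|x\|$ is the norm in $A$.

Let
$\widetilde\chi_v=\sup\{|\varphi_v(a)|^2:a\in\cA_v,\ \|a\Omega\|\le1\}$. Since
$\cA_v\Omega$ is a core for $\Delta^{1/4}$ and $\mu_v$ is symmetric,
$$\widetilde\chi_v=\int e^{t/2}\mu_v(dt)=\int\cosh(t/2)\,\mu_v(dt)\ge\chi_v,$$
where the value $\infty$ is allowed. In case (ii) the inequality is strict for
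some $v$. By \eqref{rec} and \eqref{critical}, increasing one coordinate of
$\beta(r_c)$ makes $Z$ negative. Hence
$\widehat{r_c^2\widetilde\chi}\notin\bR$. So we can choose $a_v\in\cA_v$ such
that
$$t_v:=\varphi_v^{r_c}(a_v)=\|a_v\Omega\|^2>0,\qquad\widehat t\notin\bR.$$
By Lemma \ref{L:count} there is $d$ with $s=\sum_{w\in B_d}t^w>1$. Let $x$ be
the sum of the products $a_{v_1}\cdots a_{v_n}$ over $v_1\dots v_n\in B_d$.
Then $\|x\Omega\|=\sqrt s$, and $\varphi^r(x)\ge s$ for all $r\ge r_c$.

Now fix $r>r_c$, and let $\Xi$ be the GNS vector of $\varphi^r$. The element
$x_r=x/\varphi^r(x)$ has $\|x_r\Omega\|\le s^{-1/2}$, so by \eqref{pow}
$$\sup_k\|x_r^k\Xi\|\le C:=1+\frac{\|x\|}{1-s^{-1/2}}.$$
The constant $C$ does not depend on $r$. Proposition \ref{P:test}, applied to
$\varphi^r$, gives $y\in\cB_{d'}$ with $\varphi^r(y)=1>\|Ny\Omega\|$. This
element does depend on $r$. By \eqref{pow} the vectors $y^j\Xi$ are bounded,
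and by Lemma \ref{L:rad} we have $\|\pi(y^j)\|\to0$. By Lemma \ref{L:glue}, we
can fix $k$ so large that for all $j$,
$$\|x_r^ky^j\Xi\|\le\|x_r^k\Xi\|+s^{-k/2}\|(y^j-1)\Xi\|\le C+1.$$
For $a=x_r^ky^j$ this gives
$$1=\varphi^r(a)\le|\varphi^r(za)|+|\la a\Xi,(1-z)\Xi\ra|
\le\|\pi(a)\|+(C+1)\sqrt{p(r)}.$$
Letting $j\to\infty$, we obtain $p(r)\ge(C+1)^{-2}$ for every $r\in(r_c,1]$.
\qed

\end{document}
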